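\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
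\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\bgamma}{\bm{\gamma}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\ma}{\mathsf{a}}
\newcommand{\mpr}{\mathsf{p}}
\newcommand{\mx}{\mathsf{x}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Competing Batteries Dispatch Late:\\ A Sharp Phase-Lag Bound in Symmetric and Two-Class Storage Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether competing battery energy storage systems (BESSs) discharge when the price peaks. We work in the linear-quadratic game of Hu, Ludkovski and Zhang, with pure arbitrageurs, public states of charge and a repeating daily supply cycle, and we study its stable affine Markov equilibria. Price takers, a sole operator and open-loop Cournot competitors all dispatch in phase with the price. We prove that Markov competitors are strictly late at every frequency, by a phase of less than $\arcsin(1/3)$, which is 78 minutes on the daily cycle. This holds in every symmetric equilibrium of two kinds of market: identical operators on a vertex-transitive positive semidefinite impact network, and two arbitrary classes of operators at a single price. For identical operators at a single price with fixed price impact, the lag increases strictly with the number of operators, and the constant is sharp. Large single-price markets with boundedly heterogeneous costs have an equilibrium in which each operator's lag is close to an explicit positive limit. In the two kinds of market above, advancing all mean schedules slightly raises total profit and flattens the mean price.
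\end{abstract}

\noindent\textbf{Keywords:} battery energy storage system (BESS), dispatch timing, Markov equilibrium, linear-quadratic stochastic differential game, spectral factorization

\section{Introduction}

A grid-scale battery is useful because of when it delivers energy. Solar output creates a midday surplus and an evening shortage, and system operators rely on prices to tell merchant batteries when to move energy from one to the other. Batteries that are large enough to affect prices are known to move too little. In this article we ask whether they move it at the right time.

The model of \citet{HLZ} has the ingredients needed to pose this question. Supply follows a daily cycle, each local price responds to a weighted \emph{sum} of charging rates, and every operator reacts to the publicly known state of charge (SOC) of every rival. Those authors reduce the equilibrium to Riccati equations, study price flattening and Major--Minor markets numerically, and expand the homogeneous equilibrium for many operators. Their plots show that the hours of the price peak and trough move with the composition of the market. We study the phase between dispatch and price, which is well defined once the day is repeated.

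Much of the theory of strategic storage uses open-loop competition, in which a deviation leaves the rivals' schedules unchanged. \citet{CFZ} show how competing stores erode each other's profits. \citet{ABBX} and \citet{JNS} bound the price of anarchy under linear prices and show that it tends to one as batteries are added. The former also find that a strategic battery shifts its trades from the day-ahead to the real-time market. That distortion concerns when energy is sold, whereas ours concerns when it is delivered.

The closest closed-loop model is that of \citet{MMN}, in which identical traders share a temporary price impact. They construct a stationary equilibrium for small impact and find that it trades somewhat more slowly than its open-loop counterpart. \citet{FB} solve a closed-loop game with transient impact on every horizon and prove convergence under mean-field scaling. Neither work is about the phase of the response to a cycle. The idea that an observable inventory works as a commitment goes back at least to \citet{Arvan}; see also \citet{Judd} and \citet{MM}. \citet{Dockner} interprets feedback equilibria as conjectural variations, and our function $\Lambda_i$ below is a frequency-dependent conjecture of this kind. One of our tools is the return-difference identity of \citet{Kalman}, which \citet{HZZ} have used for inverse problems in games.

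Our main result, Theorem~\ref{thm:late}, covers identical operators on a vertex-transitive positive semidefinite network, and two classes of operators at a single price. Write $c_1$ for the price impact, and $c_2^i,c_3^i$ for operator $i$'s penalties on charging rate and SOC. In every symmetric stationary equilibrium, her discharge lags the price at frequency $\omega$ by a phase $\phi_i(\omega)$ with
\[
0<\phi_i(\omega)<\arctan\frac{c_1\,\omega\sqrt{c_3^i/(c_1+c_2^i)}}{(c_1+2c_2^i)\,\omega^2+2c_3^i}\le\arcsin\frac{c_1}{3c_1+4c_2^i}.
\]
No parameter is assumed small. In the homogeneous market, each entrant makes every operator later, and the lag increases to the middle expression. Entry therefore worsens this distortion. The same limit arises for an equilibrium that we construct in large heterogeneous single-price markets. We do not determine the sign of the lag in arbitrary finite markets.

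Section~\ref{sec:model} describes the market. Section~\ref{sec:lag} characterizes equilibria in the frequency domain and states the bounds on the lag. Section~\ref{sec:effects} discusses its size and its effect on prices and profits. Section~\ref{sec:large} treats large heterogeneous markets, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Power Market with a Daily Cycle}\label{sec:model}

\subsection{State Dynamics and Costs}

We take the model of \citet{HLZ} with $N\ge2$ arbitrageurs, that is, operators without generation of their own, and with constant SOC targets $\zeta^i$. Let $X^i_t=S^i_t-\zeta^i$ be the deviation of operator $i$'s SOC from its target, and let $\alpha^i_t$ be her charging rate. Exogenous supply $Q_t$ and the SOCs satisfy
\[
dQ_t=\kappa(\theta(t)-Q_t)\,dt+\sigma^0dW^0_t,\qquad dX^i_t=\alpha^i_t\,dt+\sigma^idW^i_t .
\]
The Brownian motions have constant correlations, $\kappa>0$, and $\theta$ is smooth with a period of 24 hours. Operator $i$ faces the price and running cost
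\[
P^i=\bar P-c_1\big(Q-\bw_i^\top\balpha\big),\qquad L^i=P^i\alpha^i+c_2^i(\alpha^i)^2+c_3^i(X^i)^2 .
\]
Throughout, $c_1>0$, $c_2^i\ge0$ and $c_3^i>0$. The impact matrix $\bW$, with rows $\bw_i^\top$, is symmetric and positive semidefinite, with nonnegative entries and unit diagonal. A single price corresponds to the all-ones matrix $\bW=\bJ_N$. We set
\[
\bar c_i=c_1+c_2^i,\qquad d_i=c_1+2c_2^i,\qquad k_i=\sqrt{c_3^i/\bar c_i}.
\]

\subsection{Stationary Equilibria}

Let $\mathcal L^{\balpha}$ be the generator of $(Q,\bX)$ under the charging rates $\balpha$. The Hamilton--Jacobi--Bellman (HJB) system of the game is
\begin{equation}\label{eq:hjb}
\partial_tV^i+\min_{\alpha^i}\Big\{\mathcal L^{(\alpha^i,\hat\balpha^{-i})}V^i+L^i(q,\bx,\alpha^i,\hat\balpha^{-i})\Big\}=0,\qquad i=1,\dots,N,
\end{equation}
with the minimum attained at $\hat\alpha^i$. Write $\Cp=\{\re z>0\}$, and let $\bK_{-i}$ be a matrix $\bK$ with row and column $i$ removed. We call a real matrix $\bK$ \emph{regular} if $\bK$ and all the $\bK_{-i}$ have their eigenvalues in $\Cp$.

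\begin{definition}\label{def:eq}
A \emph{stationary equilibrium} is a profile $\hat\balpha(t,q,\bx)=-\bK\bx+\bv_1q+\bv_0(t)$, with regular gain $\bK$ and smooth daily periodic $\bv_0$, that solves \eqref{eq:hjb} together with functions $V^i$ quadratic in $(q,\bx)$. The second-order coefficients of $V^i$ are constant, and its first-order coefficients are smooth and daily periodic.
\end{definition}

Regularity means that the market is stable, and remains so if one operator stops trading. By It\^o's formula, a stationary equilibrium is a Nash equilibrium on any $[0,T]$ with terminal costs $V^i(T,\cdot)$. It is also a Nash equilibrium for long-run average costs, against deviations with $\E|\bX_T|^2=o(T)$. Proposition~\ref{prop:horizon} relates it to the terminal cost used by \citet{HLZ}.

In a stationary equilibrium, the means of $X^i_t$, $\hat\alpha^i_t$ and $P^i_t$ converge to periodic functions $\mx^i(t)$, $\ma^i(t)$ and $\mpr^i(t)$, which we call the \emph{mean cycle}. We write $\mathsf q(t)$ for the periodic mean supply and $\mpr^0=\bar P-c_1\mathsf q$ for the mean price without storage. A subscript $\omega$ denotes the Fourier coefficient of $e^{\ii\omega t}$.

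\section{Frequency Response and Dispatch Lag}\label{sec:lag}

\subsection{General Heterogeneous Operators}

For a regular $\bK$, define
\begin{equation}\label{eq:gm}
g_i(z)=\be_i^\top(z+\bK)^{-1}\be_i,\qquad m_i(z)=\bw_i^\top(z+\bK)^{-1}\be_i,\qquad \Lambda_i(z)=\frac{m_i(z)}{g_i(z)}.
\end{equation}
The function $\Lambda_i$ is operator $i$'s price impact net of her rivals' reactions. If she adds $e^{zt}$ to her charging rate while the others follow their feedback rules, her price moves by $c_1\Lambda_i(z)e^{zt}$. Since $g_i(z)=\det(z+\bK_{-i})/\det(z+\bK)$, the function $\Lambda_i$ has no pole in $\overline{\Cp}$, and $\Lambda_i(\infty)=1$. Put
\begin{equation}\label{eq:F}
f_i(z)=z^2\big(c_1\Lambda_i(z)+2c_2^i\big)-2c_3^i,\qquad \bF(z)=c_1z^2\bW+\diag\big(f_1(z),\dots,f_N(z)\big).
\end{equation}

\begin{theorem}[General Case]\label{thm:general}
A regular matrix $\bK$ is the gain of a stationary equilibrium if and only if
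\begin{equation}\label{eq:E}
\bF(z)(z-\bK)^{-1}\ \text{has no pole in }\Cp .
\end{equation}
In that case $\bK$ determines the strategies, $\bK$ is diagonalizable with positive eigenvalues, and $g_i(0)=1/k_i$. At each frequency $\omega>0$, the mean cycle satisfies
\begin{equation}\label{eq:Z}
\mpr^i_\omega=-Z_i(\omega)\,\ma^i_\omega,\qquad Z_i(\omega):=2c_2^i+\frac{2c_3^i}{\omega^2}+c_1\Lambda_i(-\ii\omega),
\end{equation}
and $\re Z_i(\omega)>0$.
\end{theorem}

We define the \emph{lag} of operator $i$ as $\phi_i(\omega)=\arg Z_i(\omega)\in(-\pi/2,\pi/2)$. A component $\cos\omega t$ of her mean price is matched by the component $|Z_i|^{-1}\cos(\omega t-\phi_i)$ of her mean discharge, which peaks $\phi_i/\omega$ hours later.

\begin{remark}\label{rem:bench}
The usual benchmarks have no lag. In an open-loop equilibrium, the first-order condition is $P^i_t+d_i\alpha^i_t+Y^i_t=0$, where the adjoint process $Y^i$ has drift $-2c_3^iX^i_t$. Along a periodic mean cycle this gives \eqref{eq:Z} with $\Lambda_i\equiv1$. The same holds for a sole operator, and a price taker has $\Lambda_i\equiv0$. In each case $Z_i$ is real and positive. Neither the frictions nor market power alone produces a lag.
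\end{remark}

\subsection{Symmetric Networks and Major--Minor Markets}

We consider two kinds of market.
\begin{itemize}
\item[(S)] \emph{Symmetric network.} All operators have the same $(c_2,c_3)$, $\bW\ne\bI_N$, and the permutations that preserve $\bW$ act transitively on the operators.
\item[(T)] \emph{Two classes.} $\bW=\bJ_N$, and the operators form two nonempty classes, each with its own $(c_2,c_3)$.
\end{itemize}
Case (S) includes the single price, rings, and equal zones with weaker impact across zones. Case (T) includes every single-price duopoly and the Major--Minor markets of \citet[Section~5]{HLZ}. An equilibrium is \emph{symmetric} if $\bK$ commutes with the permutations that preserve $\bW$ in case (S), or each class in case (T). Define
\begin{equation}\label{eq:phiinf}
\phi_i^\infty(\omega)=\arctan\frac{c_1k_i\,\omega}{d_i\,\omega^2+2c_3^i}.
\end{equation}

\begin{theorem}[Dispatch Is Late]\label{thm:late}
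Every market of type (S) or (T) has a symmetric stationary equilibrium. In every such equilibrium, for each operator $i$ and each $\omega>0$,
\begin{equation}\label{eq:main}
0<\phi_i(\omega)<\phi_i^\infty(\omega)\le\arcsin\frac{c_1}{3c_1+4c_2^i}\le\arcsin\frac13 .
\end{equation}
The maximum of $\phi_i^\infty$ equals $\arcsin\frac{c_1}{3c_1+4c_2^i}$ and is attained at $\omega=\sqrt{2c_3^i/d_i}$.
\end{theorem}

The bound for operator $i$ does not involve the network, the number of her rivals, or their costs. The economic reason for the lag is deterrence. Rivals who see a full battery expect it to sell, so they sell less themselves, which supports the price its owner receives. An empty battery discourages their purchases in the same way. Each operator therefore gains from staying full further into the peak, and empty further into the trough.

\subsection{The Homogeneous Market}

When $\bW=\bJ_N$ and the operators are identical, we drop the index $i$ and write $\phi^{(N)}$ for the lag. Let
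\[
R(\xi)=\Big(1-\frac{c_1}{c_1+c_2}\cdot\frac{\xi}{1+\xi}\Big)^{1/2}.
\]

\begin{theorem}[Entry Increases the Lag]\label{thm:homo}
The homogeneous market has exactly one symmetric stationary equilibrium. Let $\xi\in(0,1)$ be the unique root of
\begin{equation}\label{eq:xi}
(N-1)\,\xi\,\big(1-R(\xi)\big)=1-\xi,
\end{equation}
and put $\beta=k\xi/R(\xi)$ and $a=k(1-\xi)/R(\xi)$. Then $\Lambda(z)=1+a/(z+\beta)$ and
\begin{equation}\label{eq:cot}
\cot\phi^{(N)}(\omega)=\frac{(d+2c_3/\omega^2)(\omega^2+\beta^2)}{c_1a\,\omega}+\frac{\beta}{\omega}.
\end{equation}
For fixed $c_1,c_2,c_3$ and $\omega>0$, the lag $\phi^{(N)}(\omega)$ increases strictly with $N$ and tends to $\phi^\infty(\omega)$. In particular, the upper bounds in \eqref{eq:main} are sharp.
\end{theorem}

The lag is also present in the original finite-horizon game, away from the ends of a long horizon. This is a turnpike statement; see \citet{CJ} for such results in other linear-quadratic games.

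\begin{proposition}\label{prop:horizon}
Consider the homogeneous market on $[0,T]$, with a fixed initial state and terminal costs $c_4(X^i_T)^2$, $c_4\ge0$. The symmetric quadratic solution of the HJB system studied by \citet[Theorem~3.3]{HLZ} exists for every $T$. Its mean controls and prices at time $t$ differ from the mean cycle of Theorem~\ref{thm:homo} by an amount that tends to zero as $\min(t,T-t)\to\infty$.
\end{proposition}

\section{Size and Consequences of the Lag}\label{sec:effects}

\subsection{Illustration}

The supply curve in the case study of \citet{HLZ} has a 24-hour and a 12-hour harmonic. Table~\ref{tab:lag} evaluates \eqref{eq:cot} and \eqref{eq:phiinf} at these frequencies with their cost parameters. Eight arbitrageurs are late by about a quarter of an hour. Over all markets of type (S) or (T), the supremum of the lag on the daily harmonic is $(12/\pi)\arcsin(1/3)$ hours, or just under 78 minutes.

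\begin{table}[ht]
\centering
\caption{Lag $\phi^{(N)}(\omega)/\omega$ in minutes, for $c_1=1$, $c_2=0.1$, $c_3=0.25$.}\label{tab:lag}
\begin{tabular}{lccccc}
\toprule
Number of operators & 1 & 2 & 8 & 32 & $\infty$\\
\midrule
24-hour harmonic & 0 & 2.5 & 14.0 & 30.0 & 48.4\\
12-hour harmonic & 0 & 4.2 & 15.8 & 24.9 & 33.5\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Prices and Profits}

The lag has the same sign at all frequencies, so it has consequences for every shape of the daily cycle. To \emph{advance the mean schedules by $\tau$} means to add $\mx^i(t+\tau)-\mx^i(t)$ to each steady-state SOC, and its derivative to each charging rate.

\begin{corollary}\label{cor:effects}
Let $\theta$ be nonconstant, and consider a symmetric stationary equilibrium of a market of type (S) or (T). All operators face the same mean price $\mpr$, and the following hold.
\begin{enumerate}
\item[(i)] Over the day, each mean SOC $\mx^i$ has strictly positive covariance with $\mpr$.
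\item[(ii)] Each nonconstant harmonic present in $\mpr^0$ peaks strictly earlier in $\mpr$.
\item[(iii)] For all small $\tau>0$, advancing the mean schedules by $\tau$ strictly lowers both the variance of $\mpr$ over the day and the operators' total expected daily cost. In case (S) it lowers the cost of every operator.
\end{enumerate}
\end{corollary}

The covariance in (i) is zero for each benchmark in Remark~\ref{rem:bench}. Within the model, its sign distinguishes Markov from open-loop conduct without knowledge of any cost parameter. Part (iii) describes a form of coordination that benefits the fleet while flattening the price further.

\section{Large Heterogeneous Markets}\label{sec:large}

The bound $\phi_i^\infty$ also describes large markets in which all operators may differ.

\begin{theorem}\label{thm:large}
For every $L\ge1$ there are constants $N_0$ and $C$ with the following property. Let $N\ge N_0$ and $\bW=\bJ_N$, and suppose that $c_2^i/c_1\le L$ and $1/L\le c_3^i/c_1\le L$ for all $i$. Then there is a stationary equilibrium in which
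\[
\max_{1\le i\le N}\ \sup_{\omega>0}\ \big|\phi_i(\omega)-\phi_i^\infty(\omega)\big|\le CN^{-1/4}.
\]
\end{theorem}

In this equilibrium, all operators are late at any given frequency once $N$ is large. A large fleet absorbs almost all of an operator's \emph{anticipated} trades, but it cannot offset an unanticipated trade at once. She therefore keeps her price impact, and her SOC keeps its influence on her rivals.

\begin{remark}
As in \citet{HLZ}, $c_1$ is held fixed as $N$ grows. If supply is also fixed, the price cycle becomes small, and the lag is measured against this small cycle. The lag does not depend on $\theta$, so it is unchanged if supply grows with the fleet. Under the mean-field scaling $c_1\propto1/N$ with fixed $c_2^i>0$, the bound \eqref{eq:main} forces the lag in markets (S) and (T) to vanish.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

When batteries react to each other's state of charge, market power affects the timing of dispatch. In symmetric equilibria of symmetric networks and two-class markets, every operator is late at every frequency, by a phase of less than $\arcsin(1/3)$. In the homogeneous market, entry increases the lag.

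We have not proved that \eqref{eq:main} holds in every finite market with three or more classes, or on networks without symmetry. Theorem~\ref{thm:general} applies there, but we do not know whether the hypotheses of Lemma~\ref{lem:key} hold. We also make no uniqueness claim outside the homogeneous market. Hybrid assets and hard capacity limits are further cases to consider.

\appendix
\section{Appendix}

Dividing all prices and costs by $c_1$ changes neither the equilibria nor the lags. We therefore take $c_1=1$ in all proofs, so that $2\bar c_i=1+d_i$.

\subsection{Proofs for Section \ref{sec:lag}}

We begin with a Plancherel formula. Let $y(t)=\sum_ay_ae^{-\mu_at}$ be a finite real exponential sum with all $\mu_a>\gamma\ge0$. Write $\sD=-d/dt$, and set
\[
\varphi(\sD)y=\sum_a\varphi(\mu_a)y_ae^{-\mu_at},\qquad \check y(z)=\sum_a\frac{y_a}{\mu_a-z},\qquad \langle y,u\rangle=\int_0^\infty e^{2\gamma t}y(t)u(t)\,dt .
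\]
Let $\varphi$ be analytic in $\Cp$ and continuous on $\overline{\Cp}$. For two such sums $y,u$,
\begin{equation}\label{eq:planch}
\langle\varphi(\sD)y,u\rangle=\frac1{2\pi}\int_{\mathbb R}\varphi(\gamma+\ii\omega)\,\check y(\gamma+\ii\omega)\,\overline{\check u(\gamma+\ii\omega)}\,d\omega ,
\end{equation}
provided that $\varphi$ is bounded, or that $\varphi=O(1+|z|^2)$ and $y(0)=u(0)=0$. Indeed, in both cases $\varphi(z)\check y(z)\check u(2\gamma-z)=O(|z|^{-2})$, and closing the contour to the right collects the residues at the $\mu_a$. In particular, $\|\varphi(\sD)y\|\le\sup_{\Cp}|\varphi|\,\|y\|$ for $\varphi$ real on the positive axis.

The next lemma is a factorization of a kind familiar for self-adjoint pencils \citep{Markus}.

\begin{lemma}\label{lem:roots}
Let $\bW$ be a real positive semidefinite $n\times n$ matrix. Let $f_1,\dots,f_n$ be analytic in $\Cp$, continuous on $\overline{\Cp}$ and real on $[0,\infty)$. Assume that $f_i(z)=\delta_iz^2+O(1+|z|)$ with $\delta_i>0$, and that $\re f_i<0$ on the imaginary axis. Put $\bF(z)=z^2\bW+\diag(f_i(z))$.
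\begin{enumerate}
\item[(a)] $\det\bF$ has exactly $n$ zeros in $\overline{\Cp}$, counted with multiplicity, and they are positive. Each ordered eigenvalue of $\bF(x)$ vanishes at exactly one $x>0$.
\item[(b)] There is exactly one real matrix $\bK$ with spectrum in $\Cp$ for which $\bB(z)=\bF(z)(z-\bK)^{-1}$ has no pole in $\Cp$. It is diagonalizable, $\ker(\mu-\bK)=\ker\bF(\mu)$ for $\mu\in\Cp$, and $\bB$ is invertible on $\overline{\Cp}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Deform each $f_i$ linearly to $\delta_iz^2-1$. Throughout the deformation, $\bF$ has negative definite Hermitian part on the imaginary axis and is invertible for large $|z|$. The number of zeros of $\det\bF$ in $\Cp$ is therefore constant. At the end it equals $n$, because $\bW+\diag(\delta_i)$ is positive definite.

The real symmetric matrix $\bF(x)$ is negative definite at $x=0$ and positive definite for large $x$. So each of its $n$ ordered eigenvalues vanishes at some $x>0$. A zero $\mu$ of $\det\bF$ has order at least $\dim\ker\bF(\mu)$. This proves (a), and shows that the dimensions of these kernels add up to $n$.

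Suppose that $\sum_a\bv_a=0$ for real vectors $\bv_a\in\ker\bF(\mu_a)$ with distinct $\mu_a$. Then $\by=\sum_a\bv_ae^{-\mu_at}$ satisfies $\by(0)=0$ and $\bF(\sD)\by=0$. Formula \eqref{eq:planch} with $\gamma=0$ gives $\int\check\by^*\bF(\ii\omega)\check\by\,d\omega=0$, so $\by=0$. Hence $\mathbb R^n$ is the direct sum of the kernels. The matrix $\bK$ that acts as $\mu$ on $\ker\bF(\mu)$ makes $\bB$ analytic.

For any $\bK$ with spectrum in $\Cp$ that makes $\bB$ analytic, $\det\bF=\det\bB\cdot\det(z-\bK)$. By (a), $\det\bB$ has no zero in $\overline{\Cp}$. Thus $\ker(\mu-\bK)=\ker\bF(\mu)$, which determines $\bK$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
\textbf{Step 1: Reduction to gradients.} Put $P^0=\bar P-q$ and $\bC_i=\be_i\bw_i^\top+\bw_i\be_i^\top+2c_2^i\be_i\be_i^\top$, so that $L^i=P^0\alpha^i+\frac12\balpha^\top\bC_i\balpha+c_3^i(x^i)^2$. Let
\[
\cD=\partial_t+\kappa(\theta-q)\partial_q+\hat\balpha\cdot\nabla_\bx,\qquad \bgamma^i=\nabla_\bx V^i+\bC_i\hat\balpha+P^0\be_i .
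\]
The Hamiltonian is strictly convex in $\alpha^i$, and the second derivatives of $V^i$ are constant. So \eqref{eq:hjb} consists of the first-order condition $\be_i^\top\bgamma^i=0$ and a linear equation $\cD V^i+L^i(\hat\balpha)=\text{const}$. The $\bx$-gradient of the latter is
\begin{equation}\label{eq:costate}
(\bK^\top-\cD)\bgamma^i=2c_3^ix^i\be_i-\cD(\bC_i\hat\balpha+P^0\be_i).
\end{equation}
The terms free of $\bx$ impose no restriction. Since $\kappa>0$, they determine a constant coefficient of $q^2$, then a periodic coefficient of $q$, and then the time derivative of the remaining term.

\smallskip\noindent\textbf{Step 2: The gain.} The matrix $\Gamma^i=\partial_\bx\bgamma^i$ is the unique solution of
\begin{equation}\label{eq:sylv}
\bK^\top\Gamma^i+\Gamma^i\bK=2c_3^i\be_i\be_i^\top-\bC_i\bK^2 .
\end{equation}
Equivalently, $\bH^i=\Gamma^i+\bC_i\bK$ solves
\begin{equation}\label{eq:lyap}
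\bK^\top\bH^i+\bH^i\bK=2c_3^i\be_i\be_i^\top+\bK^\top\bC_i\bK .
\end{equation}
Hence $\bH^i$ is symmetric, as the Hessian of $V^i$ must be. Define the row vector
\[
\mathbf b_i(z)=\be_i^\top(z+\bK^\top)^{-1}\big(\Gamma^i+\bC_i(z+\bK)\big).
\]
By \eqref{eq:sylv}, $(\Gamma^i+\bC_i(z+\bK))(z-\bK)=(z+\bK^\top)\Gamma^i+z^2\bC_i-2c_3^i\be_i\be_i^\top$. Therefore
\begin{equation}\label{eq:row}
\mathbf b_i(z)=\be_i^\top\Gamma^i(z-\bK)^{-1}+g_i(z)\,\be_i^\top\bF(z)(z-\bK)^{-1}.
\end{equation}
In $\Cp$, the left side is analytic and $g_i$ has no zero or pole. The first term on the right vanishes at infinity and can have poles only in $\Cp$. So \eqref{eq:E} holds if and only if $\be_i^\top\Gamma^i=0$ for all $i$. This is the part of the first-order condition that is linear in $\bx$, and we assume it from now on.

\smallskip\noindent\textbf{Step 3: The return-difference identity.} Let $z=\ii\omega$ and $\by=(z+\bK)^{-1}\be_i$. The left side of \eqref{eq:lyap} equals $(z+\bK)^*\bH^i+\bH^i(z+\bK)$. Multiply by $\by^*$ and $\by$, and use $\be_i^\top\bH^i=\be_i^\top\bC_i\bK$, to get
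\[
2\re\big(\be_i^\top\bC_i\bK\by\big)=2c_3^i|g_i|^2+(\bK\by)^*\bC_i\bK\by .
\]
Since $z\by=\be_i-\bK\by$ and $\be_i^\top\bC_i\be_i=2\bar c_i$, this says that $\omega^2\by^*\bC_i\by+2c_3^i|g_i|^2=2\bar c_i$. Now $\by^*\bC_i\by=2|g_i|^2(\re\Lambda_i+c_2^i)$. We obtain, first on the imaginary axis and then as an identity of rational functions,
\begin{equation}\label{eq:kalman}
2c_3^i-z^2\big(2c_2^i+\Lambda_i(z)+\Lambda_i(-z)\big)=\frac{2\bar c_i}{g_i(z)g_i(-z)} .
\end{equation}
As $g_i(0)=\det\bK_{-i}/\det\bK>0$, it follows that $g_i(0)=1/k_i$. It also follows that
\[
-\re f_i(\ii\omega)=c_3^i+c_2^i\omega^2+\bar c_i|g_i(\ii\omega)|^{-2}>0 .
\]
Thus $\re Z_i>0$, and Lemma~\ref{lem:roots} applies. In particular, $\bK$ is diagonalizable with positive eigenvalues, and $\bB$ is invertible on $\overline{\Cp}$.

\smallskip\noindent\textbf{Step 4: The affine terms.} Expand $P^0$, $\hat\balpha+\bK\bx$ and $\bgamma^i-\Gamma^i\bx$ in the functions $q-\mathsf q(t)$ and $e^{\ii\omega t}$. On these, $\cD$ acts as multiplication by $-z$, with $z=\kappa$ and $z=-\ii\omega$ respectively. Let $\pi$, $\bv$ and $\bgamma^i_0$ be the three coefficients of one such function. Then \eqref{eq:costate} reads
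\begin{equation}\label{eq:affine}
(z+\bK^\top)\bgamma^i_0=\big(\Gamma^i+\bC_i(z+\bK)\big)\bv+z\pi\be_i .
\end{equation}
By \eqref{eq:row}, the conditions $\be_i^\top\bgamma^i_0=0$ are equivalent to
\begin{equation}\label{eq:Bv}
\bB(z)\bv=-z\pi\one .
\end{equation}
These equations have a unique solution for every $z\in\overline{\Cp}$. It is rational in $z$, so the Fourier series define smooth functions. This proves that the strategies exist and are determined by $\bK$.

Finally, let $z=-\ii\omega$. The mean cycle satisfies $(\bK-z)\mx_\omega=\bv$, so $\bF(z)\mx_\omega=z\pi\one$. Also $\ma_\omega=-z\mx_\omega$ and $\mpr_\omega=\pi\one+\bW\ma_\omega$. Hence $z\mpr^i_\omega=f_i(z)\mx^i_\omega$, which is \eqref{eq:Z}.
\end{proof}

The next lemma supplies both the sign and the size of the lag.

\begin{lemma}\label{lem:key}
In a stationary equilibrium, suppose that $g_i(z)=\sum_a\rho_a/(z+\mu_a)$ with all $\rho_a>0$ and at least two distinct $\mu_a>0$. Then
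\begin{equation}\label{eq:stieltjes}
\Lambda_i(z)=1+\sum_b\frac{a_b}{z+\beta_b},
\end{equation}
where the sum is nonempty and $a_b,\beta_b>0$. If also $(\bW\bK^2)_{ii}\ge0$, then $\sum_ba_b<k_i$.
\end{lemma}

\begin{proof}
We drop the index $i$. The zeros $-\beta_b$ of $g$ are simple and interlace its poles, and $g'<0$ at each of them. Since $g(z)\sim1/z$ at infinity and $g(0)=1/k$,
\begin{equation}\label{eq:invg}
\frac1{g(z)}=z+k+\sum_b\frac{s_b\,z}{z+\beta_b},\qquad s_b>0 .
\end{equation}
In the left half-plane, $\Lambda(-z)$ and $1/g(-z)$ are analytic. By \eqref{eq:kalman}, the poles of $\Lambda$ are therefore simple and lie at the $-\beta_b$, with residues
\begin{equation}\label{eq:res}
a_b=\frac{2\bar c\,s_b}{\beta_b\,g(\beta_b)}>0 .
\end{equation}
This proves \eqref{eq:stieltjes}.

Put $a=\sum a_b$, $a'=\sum a_b\beta_b$, $s=\sum s_b$ and $s'=\sum s_b\beta_b$. From \eqref{eq:invg} and \eqref{eq:res},
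\[
a'=2\bar c\Big(s'+ks+\sum_{b,b'}\frac{s_bs_{b'}\beta_b}{\beta_b+\beta_{b'}}\Big)=\bar c\,(2s'+2ks+s^2).
\]
Let $u_1=(\bW\bK)_{ii}$ and $u_2=(\bW\bK^2)_{ii}$. At infinity, the identity $z\Lambda=zm\cdot(1/g)$ becomes
\[
z+a-\frac{a'}z+\dots=\Big(1-\frac{u_1}z+\frac{u_2}{z^2}+\dots\Big)\Big(z+k+s-\frac{s'}z+\dots\Big).
\]
Comparing coefficients gives $a=k+s-u_1$ and $u_1(k+s)=u_2+a'-s'$. If $u_2\ge0$, then $\bar c\ge1$ yields $u_1(k+s)>s(k+s)$. Hence $u_1>s$, and so $a<k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:late}]
\textbf{Step 1: From Lemma \ref{lem:key} to the bounds.} Suppose both conclusions of the lemma hold. Then
\[
0<\im Z_i(\omega)=\sum_b\frac{a_b\,\omega}{\omega^2+\beta_b^2}<\frac{k_i}\omega,\qquad \re Z_i(\omega)>d_i+\frac{2c_3^i}{\omega^2},
\]
so $0<\phi_i<\phi_i^\infty$. The maximum of $\tan\phi_i^\infty$ is $(8\bar c_id_i)^{-1/2}$, attained at $\omega^2=2c_3^i/d_i$. Since $1+8\bar c_id_i=(3+4c_2^i)^2$, the corresponding sine is $1/(3+4c_2^i)$. It remains to check the hypotheses of the lemma and to prove existence.

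\smallskip\noindent\textbf{Step 2: Symmetric networks.} Write $\bW=\sum_a\lambda_a\Pi_a$, with distinct eigenvalues $\lambda_a\ge0$ and orthogonal projections $\Pi_a$. There are at least two terms, because $\bW\neq\bI_N$ has unit diagonal. By transitivity, $\Pi_a$ has a constant diagonal $\rho_a>0$, and $\sum\rho_a=\sum\rho_a\lambda_a=1$.

In a symmetric equilibrium all $f_i$ equal one function $f$. Each nonzero kernel of $\bF(\mu)=\mu^2\bW+f(\mu)\bI$ is then a full eigenspace of $\bW$. By Lemma~\ref{lem:roots}(b), $\bK=\sum_a\mu_a\Pi_a$ with distinct $\mu_a>0$. Thus $g_i=\sum\rho_a/(z+\mu_a)$ and $(\bW\bK^2)_{ii}=\sum\rho_a\lambda_a\mu_a^2\ge0$.

\smallskip\noindent\textbf{Step 3: Two classes.} Let the classes $A,B$ have sizes $n_A,n_B$. A matrix $\bK$ that commutes with permutations within classes acts as a scalar $\nu_A$ on zero-sum vectors supported in $A$, and as a scalar $\nu_B$ on those supported in $B$. On the span of $\one_A/n_A$ and $\one_B/n_B$ it acts, in that basis, as a $2\times2$ matrix $\bar\bK$. For $i\in A$,
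\begin{equation}\label{eq:twoclass}
g_i(z)=\frac{1-1/n_A}{z+\nu_A}+\frac{[(z+\bar\bK)^{-1}]_{AA}}{n_A},\qquad m_i(z)=\one^\top(z+\bar\bK)^{-1}\be_A,
\end{equation}
and $(\bW\bK^2)_{ii}=(\one^\top\bar\bK^2)_A$. Put $\bar\bF(z)=z^2\bJ_2+\diag(f_A/n_A,f_B/n_B)$. Condition \eqref{eq:E} says that $\bar\bF(z)(z-\bar\bK)^{-1}$ has no pole in $\Cp$ and that $f_A(\nu_A)=f_B(\nu_B)=0$. For a class of size one, the scalar $\nu$ and its condition play no role.

Apply Lemma~\ref{lem:roots} to $\bar\bF$. For $x>0$, the off-diagonal entries of $\bar\bF(x)$ are positive. Its larger eigenvalue therefore vanishes first, at some $\mu_1$, with a positive null vector. The smaller one vanishes at some $\mu_2>\mu_1$, with a null vector whose entries have opposite signs. The projection $\Pi$ onto the first vector along the second has positive entries and trace one, and
\begin{equation}\label{eq:Kbar}
\bar\bK=\mu_1\Pi+\mu_2(\bI-\Pi).
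\end{equation}
Since $0<\Pi_{AA}<1$, formula \eqref{eq:twoclass} gives the first hypothesis of Lemma~\ref{lem:key}, and likewise for class $B$. By \eqref{eq:stieltjes}, $f_A$ and $f_B$ are then strictly increasing on $(0,\infty)$.

Row $B$ of the null-vector equations gives $\one^\top\bar\bK^2=-\be_B^\top f_B(\bar\bK)/n_B$. Hence
\begin{equation}\label{eq:K2}
(\one^\top\bar\bK^2)_A=\frac{f_B(\mu_2)-f_B(\mu_1)}{n_B}\,\Pi_{BA}>0 ,
\end{equation}
and similarly with the classes exchanged. This is the second hypothesis.

\smallskip\noindent\textbf{Step 4: Existence.} Fix $M>2\max_i\sqrt{c_3^i}$, and define a compact convex set $\mathcal K$ as follows. In case (S), it consists of the matrices $\sum\mu_a\Pi_a$ with $0\le\mu_a\le M$. In case (T), it consists of the triples $(\nu_A,\nu_B,\bar\bK)$ with $\nu_A,\nu_B\in[0,M]$, where $\bar\bK$ has nonpositive off-diagonal entries, nonnegative column sums and diagonal entries at most $M$.

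For an element of $\mathcal K$, define $g_i,m_i,f_i$ on $(0,\infty)$ by \eqref{eq:gm} and \eqref{eq:F}. Both $g_i$ and $m_i$ are Laplace transforms of functions with values in $[e^{-Mt},1]$, and the function for $m_i$ is nonincreasing. In case (S) these functions are $\sum\rho_ae^{-\mu_at}$ and $\sum\rho_a\lambda_ae^{-\mu_at}$. In case (T) the claim follows from \eqref{eq:twoclass}, because $-\bar\bK^\top$ generates a sub-Markov chain with jump rates at most $M$.

It follows that $g_i(x)$ is decreasing and $xm_i(x)$ is nondecreasing. So $x^2\Lambda_i(x)$ is strictly increasing. It is at most $x(x+M)$, and at $x=M$ it is at least $M^2/2$. Hence $f_i$ increases strictly from $f_i(0+)=-2c_3^i$, and $f_i(M)>0$.

In case (S), replace each $\mu_a$ by the unique root of $\lambda_ax^2+f(x)$ in $(0,M)$. In case (T), replace $\nu_A,\nu_B$ by the roots of $f_A,f_B$. The matrix $\bar\bF(x)$ increases strictly from negative to positive definite on $(0,M]$, so each of its eigenvalues vanishes once. We define the new $\bar\bK$ by \eqref{eq:Kbar}. Its off-diagonal entries are negative, and its diagonal entries lie in $[\mu_1,\mu_2]$. Its column sums are positive, because \eqref{eq:K2} holds and $\bar\bK^{-1}$ has positive entries.

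In both cases we have a continuous map of $\mathcal K$ into itself, and Brouwer's theorem gives a fixed point. There $\bK$ has positive eigenvalues and a basis of eigenvectors in the corresponding kernels of $\bF$. Each $g_i$ is a positive combination of terms $1/(z+\mu)$, so it has no zero in $\overline{\Cp}$. Thus $\bK$ is regular and satisfies \eqref{eq:E}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:homo}]
A symmetric equilibrium exists by Theorem~\ref{thm:late}. In any such equilibrium, $\bK$ has an eigenvalue $\mu$ on $\one$ and an eigenvalue $\nu$ on $\one^\perp$. With $\beta=(\nu+(N-1)\mu)/N$,
\[
g(z)=\frac{z+\beta}{(z+\mu)(z+\nu)},\qquad m(z)=\frac1{z+\mu},\qquad \Lambda(z)=1+\frac{\nu-\beta}{z+\beta}.
\]
The lag is positive, so $\xi:=\beta/\nu\in(0,1)$. The identity $g(0)=1/k$ gives $\mu=k\xi$. The equation $f(\nu)=0$ reads $\nu^2(c_2+1/(1+\xi))=c_3$, that is, $\nu=k/R(\xi)$. Substituting both into $N\beta=\nu+(N-1)\mu$ gives \eqref{eq:xi}.

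The function $\xi(1-R(\xi))/(1-\xi)$ increases strictly from $0$ to $\infty$ on $(0,1)$. So $\xi$, and with it $\bK$, is unique, and $\xi$ decreases strictly to $0$ as $N\to\infty$. Formula \eqref{eq:cot} follows from \eqref{eq:Z}. Finally, $\beta=k\xi/R(\xi)$ is increasing in $\xi$, and
\[
a^2=(\nu-\beta)^2=\frac{c_3(1-\xi)(1-\xi^2)}{1+c_2+c_2\xi}
\]
is decreasing in $\xi$. As $N$ grows, $\beta\downarrow0$ and $a\uparrow k$. So \eqref{eq:cot} decreases strictly to $\cot\phi^\infty(\omega)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:horizon}]
\textbf{Step 1: The Riccati system.} Let $n=N-1$ and $\Sigma=\sum_{j\ne i}x^j$. Dots denote derivatives in $\tau=T-t$. Write the part of $V^i$ that is quadratic in $\bx$ as $\frac12\big(u(x^i)^2+2\ell x^i\Sigma-w\Sigma^2\big)$. Write the part of $\hat\alpha^i$ that is linear in $\bx$ as $-(\mu+nr)x^i+r\Sigma$, so that $\bK$ has eigenvalues $\mu$ and $\mu+Nr$. The first-order condition gives $u=2\bar c\mu+dnr$ and $\ell=\mu-dr$. The HJB equation gives
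\[
\dot u=2c_3-2\bar c(\mu+nr)^2+2nr\ell,\qquad \dot\ell=2\bar c(n+d)r^2-\ell^2-nrw,\qquad \dot w=2\bar cr^2-2(\mu+r)w,
\]
starting from $(u,\ell,w)=(2c_4,0,0)$. The first two equations are equivalent to
\[
d(N+d)\,\dot r=2c_3-\mathcal A,\qquad (N+d)\,\dot\mu=2c_3-\mathcal B,
\]
where
\begin{align*}
\mathcal A&=2d(N+d)\mu r+(2\bar cn^2+2dn+4\bar c^2n+2\bar cd)r^2-2\bar cnrw,\\
\mathcal B&=(N+d)\mu^2+dnr^2+n^2rw .
\end{align*}
We have $r(0)\ge0$, and $\mathcal A$ vanishes at $r=0$. Hence $r\ge0$, and also $w\ge0$. The function $v=\ell-(n+d)w$ starts at zero and satisfies
\[
\dot v=-v^2+(n+d)^2w^2+\big(4\bar c(n+d)-n\big)rw\ge-v^2 .
\]
So $0\le(n+d)w\le\mu-dr$. Since $\dot\mu\le2c_3/(N+d)-\mu^2$, the solution is global and bounded. The other coefficients of $V^i$ solve linear equations.

\smallskip\noindent\textbf{Step 2: Convergence of the gain.} Let $A(r,\mu)$ and $B(r,\mu)$ be the values of $\mathcal A$ and $\mathcal B$ at $w=\bar cr^2/(\mu+r)$. Both are homogeneous of degree two. The function $\Delta(s)=(B-A)(1,s)$ is negative at $s=0$ and positive for large $s$. After scaling, each of its positive zeros gives a rest point with $r,\mu>0$. Such a rest point is the gain of a symmetric stationary equilibrium, by Step 2 of the proof of Theorem~\ref{thm:general}. By Theorem~\ref{thm:homo}, $\Delta$ therefore has exactly one positive zero $s_*$.

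We use the fluctuation lemma \citep{HHG}: a bounded $C^1$ function on $[0,\infty)$ approaches its upper limit, and likewise its lower limit, along a sequence of times tending to infinity on which its derivative tends to zero. Denote upper and lower limits by the subscripts $+$ and $-$. The equation for $r$ excludes $r_-=0$, so $\mu_-\ge dr_->0$. The equation for $w$ gives
\[
\frac{\bar cr_-^2}{\mu_++r_-}\le w_-\le w_+\le\frac{\bar cr_+^2}{\mu_-+r_+}.
\]
Now $\mathcal A$ is increasing in $\mu$ and decreasing in $w$, while $\mathcal B$ is increasing in $r$ and $w$. Applying the lemma at $r_+$ and $\mu_-$, and then at $r_-$ and $\mu_+$, gives
\[
A(r_+,\mu_-)\le2c_3\le B(r_+,\mu_-),\qquad B(r_-,\mu_+)\le2c_3\le A(r_-,\mu_+).
\]
Thus $\mu_-/r_+\ge s_*\ge\mu_+/r_-$. This forces $r_-=r_+$ and $\mu_-=\mu_+$, and then $w_-=w_+$. So the quadratic coefficients converge to their stationary values.

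\smallskip\noindent\textbf{Step 3: The mean paths.} Collect the coefficients of $\bx$ in all the $V^i$ into a vector $\by_1(q-\mathsf q(t))+\by_0$. These solve linear systems
\[
\dot\by_1=(\mathbf M(\tau)-\kappa)\by_1+\mathbf n_1(\tau),\qquad \dot\by_0=\mathbf M(\tau)\by_0+\mathbf n_0(\tau)\,\mpr^0(T-\tau),
\]
where $\mathbf M,\mathbf n_0,\mathbf n_1$ are continuous functions of $(u,\ell,w)$ and hence converge. An eigenvector of $\mathbf M(\infty)$ with eigenvalue $z\in\overline{\Cp}$ would give a nonzero solution of \eqref{eq:affine}--\eqref{eq:Bv} with $\pi=0$. There is none, so $\mathbf M(\infty)$ is stable.

The differences between $\by_0,\by_1$ and their stationary counterparts thus solve exponentially stable linear systems. Uniformly in $T$, their initial data are bounded and their forcing tends to zero. So all feedback coefficients approach the stationary ones as $T-t\to\infty$. For large $T-t$, the gain is uniformly positive definite. Variation of constants in the equation for $\E\bX_t$ now gives the claim.
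\end{proof}

\subsection{Proofs for Section \ref{sec:effects}}

\begin{proof}[Proof of Corollary \ref{cor:effects}]
The mean price is common to all operators, by symmetry in case (S) and by definition in case (T). For $\omega>0$, put $Y=\sum_jw_{ij}/Z_j(\omega)$, which does not depend on $i$. By Theorem~\ref{thm:late}, $\re Y>0>\im Y$. By \eqref{eq:Z}, $\mpr_\omega=\mpr^0_\omega/(1+Y)$. The factor $1/(1+Y)$ has argument in $(0,\pi/2)$, which proves (ii). Some $\mpr^0_\omega$ with $\omega>0$ is nonzero, since $\theta$ is nonconstant.

Next, $\mx^i_\omega=\ii\,\mpr_\omega/(\omega Z_i)$. The covariance in (i) is therefore
\[
2\sum_{\omega>0}|\mpr_\omega|^2\,\frac{\im Z_i(\omega)}{\omega\,|Z_i(\omega)|^2}>0 .
\]

For (iii), put $\mathsf b=\mpr-\mpr^0=\sum_jw_{ij}\ma^j$, and let $I(\tau)$ be the daily average of $\mpr^0(t)\mathsf b(t+\tau)$. Since $\mathsf b_\omega=-\mpr^0_\omega Y/(1+Y)$,
\[
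I'(0)=2\sum_{\omega>0}\omega\,|\mpr^0_\omega|^2\,\im\frac{Y}{1+Y}<0 .
\]
The advance does not change the fluctuations around the means. Nor does it change the daily average of any product of mean controls or mean SOCs. So the variance of the mean price changes by $2(I(\tau)-I(0))$. Operator $i$'s cost changes only through the average of $\mpr^0(t)\ma^i(t+\tau)$. In case (T), $\sum_i\ma^i=\mathsf b$. In case (S), each $\ma^i$ is a positive multiple of $\mathsf b$. The claims follow.
\end{proof}

\subsection{Proofs for Section \ref{sec:large}}

\begin{proof}[Proof of Theorem \ref{thm:large}]
Constants $c,C>0$ and implied constants depend only on $L$, and $N$ is taken large. Put
\[
\varepsilon=\Big(\sum_i\frac1{2c_3^i}\Big)^{-1/2},\qquad\text{so that}\quad 2/L\le N\varepsilon^2\le 2L .
\]
We find the functions $\chi_i(z)=z(\Lambda_i(z)-1)$ as a fixed point. Consider the real Banach space of bounded continuous functions on $\overline{\Cp}$ that are analytic in $\Cp$ and real on $[0,\infty)$. Let $\mathcal X$ be the closed convex set of $N$-tuples of such functions of the form
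\[
\chi_i(z)=\frac{a_iz}{z+\varepsilon}+\rho_i(z),\qquad 0\le a_i\le2L,\quad \sup|\rho_i|\le1/L .
\]

\smallskip\noindent\textbf{Step 1: The gain generated by $\chi\in\mathcal X$.} Put $f_i=d_iz^2+z\chi_i-2c_3^i$. On $\overline{\Cp}$ we have
\[
\re\frac{z^2}{z+\varepsilon}=\re z-\varepsilon+\re\frac{\varepsilon^2}{z+\varepsilon}\le\re z .
\]
It follows that
\begin{equation}\label{eq:coer}
\re f_i(x+\ii\omega)\le-c(1+\omega^2)\qquad\text{for }0\le x\le\varepsilon .
\end{equation}
Lemma~\ref{lem:roots} now gives a matrix $\bK$ for $\bF=z^2\bJ_N+\diag(f_i)$. Let $\gamma=c_0\varepsilon$, where $c_0\in(0,1)$ is small and depends only on $L$. By \eqref{eq:coer}, $\bF(x)$ is negative definite on $[0,\gamma]$, so the eigenvalues of $\bK$ exceed $\gamma$. Below, $\|\cdot\|$ is the norm in \eqref{eq:planch} with this $\gamma$.

Lemma~\ref{lem:roots} with $n=1$ and $\bW=0$ shows that $f_i$ has a single, simple zero $z_i$ in $\overline{\Cp}$. For $x\ge0$ we have $x^2-x-2L\le f_i(x)\le C(x^2+x)-2/L$, so $c\le z_i\le2L$. By \eqref{eq:coer} and the maximum principle for bounded analytic functions,
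\begin{equation}\label{eq:outer}
\sup_{\Cp}\Big|\frac{(z+1)(z-z_i)}{f_i(z)}\Big|\le C .
\end{equation}

\smallskip\noindent\textbf{Step 2: An energy estimate.} Fix $j$, and let $\bx(t)=e^{-\bK t}\be_j$ and $U=\sum_ix_i$. The Laplace transforms of $x_j$ and $U$ are the functions $g_j$ and $m_j$ of \eqref{eq:gm}. The equation $\bF(\sD)\bx=0$ reads
\begin{equation}\label{eq:time}
\ddot U+d_i\ddot x_i-\chi_i(\sD)\dot x_i-2c_3^ix_i=0,\qquad i=1,\dots,N .
\end{equation}
Put $y_i=x_i-\delta_{ij}e^{-z_jt}$ and $y=\sum_iy_i$. Then $y_i(0)=0$ and $f_i(\sD)y_i=-\ddot U$. By \eqref{eq:planch}, \eqref{eq:coer} and integration by parts,
\[
c\sum_i\big(\|y_i\|^2+\|\dot y_i\|^2\big)\le\langle\ddot U,y\rangle=-\|\dot y\|^2+2\gamma^2\|y\|^2+\frac{z_j^2}{z_j-2\gamma}\langle e^{-z_jt},\dot y\rangle .
\]
The first and third terms on the right add up to at most $C$. The second is at most $2\gamma^2N\sum_i\|y_i\|^2$, which the left side absorbs when $c_0$ is small. By the Cauchy--Schwarz inequality,
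\begin{equation}\label{eq:energy}
\sum_i\big(\|x_i\|+\|\dot x_i\|\big)\le C/\varepsilon .
\end{equation}

\smallskip\noindent\textbf{Step 3: The map preserves $\mathcal X$.} We draw three estimates from \eqref{eq:time} and \eqref{eq:energy}. First, divide \eqref{eq:time} by $d_i$ and sum over $i$. The coefficient of $\ddot U$ becomes $1+\sum_i1/d_i\ge cN$, so $\|\ddot U\|\le C\varepsilon$.

Second, divide \eqref{eq:time} by $2c_3^i$ and sum. This gives
\[
(\sD^2-\varepsilon^2)U=\varepsilon^2\sD G,\qquad G=\sum_i\frac{d_i\dot x_i-\chi_i(\sD)x_i}{2c_3^i},\qquad \|G\|\le C/\varepsilon .
\]
Since $|z/(z+\varepsilon)|\le1$ on $\Cp$, we get $\|\dot U+\varepsilon U\|\le C\varepsilon$.

Third, put $h=\dot x_j+z_jx_j$. From $f_j(\sD)x_j=-\ddot U$ and \eqref{eq:outer}, $\|h\|+\|\dot h\|\le C\varepsilon$.

The $L^1(0,\infty)$ norm is at most $(2\gamma)^{-1/2}\|\cdot\|$. So $\ddot U$, $\dot U+\varepsilon U$, $h$ and $\dot h$ are all $O(\sqrt\varepsilon)$ in $L^1$, and hence $\dot U(0)$ and $h(0)$ are $O(\sqrt\varepsilon)$. Taking Laplace transforms and using $U(0)=x_j(0)=1$, we obtain uniformly on $\overline{\Cp}$
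\begin{equation}\label{eq:three}
z^2m_j-z=O(\sqrt\varepsilon),\qquad (z+\varepsilon)m_j=1+O(\sqrt\varepsilon),\qquad (z+z_j)g_j=1+O\Big(\frac{\sqrt\varepsilon}{|z+1|}\Big).
\end{equation}
In particular, $g_j$ has no zero in $\overline{\Cp}$, so $\bK$ is regular. Also $1/g_j=z+z_j+O(\sqrt\varepsilon)$, and $zm_j$ is bounded. Therefore
\begin{equation}\label{eq:new}
\tilde\chi_j(z):=\frac{zm_j}{g_j}-z=\frac{z_j\,z}{z+\varepsilon}+O(\sqrt\varepsilon),
\end{equation}
and $\tilde\chi\in\mathcal X$ for large $N$.

\smallskip\noindent\textbf{Step 4: The fixed point.} Fix such an $N$. The matrices $\bK$ obtained from $\mathcal X$ form a bounded set, because $|K_{ij}|=|\dot x_i(0)|\le\|\ddot x_i\|_{L^1}$, which \eqref{eq:time} controls. The lower bound $\gamma$ on the spectrum and the last estimate in \eqref{eq:three} pass to limits. So the closure of this set is a compact set of regular matrices.

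On regular matrices, $\tilde\chi_j=-z\one^\top(z+\bK_{-j})^{-1}(K_{ij})_{i\ne j}$ depends continuously on $\bK$ in the supremum norm. The map $\chi\mapsto\bK$ is continuous too. Indeed, \eqref{eq:E} is preserved under limits, by Cauchy's formula on a contour around the spectra, and by Lemma~\ref{lem:roots}(b) it determines $\bK$.

Schauder's theorem now gives $\chi\in\mathcal X$ with $\tilde\chi=\chi$. For this $\chi$, the $f_i$ agree with \eqref{eq:F}. By Theorem~\ref{thm:general}, $\bK$ is the gain of a stationary equilibrium.

Substituting \eqref{eq:new} into $f_i(z_i)=0$ gives $2\bar c_iz_i^2=2c_3^i+O(\sqrt\varepsilon)$, so $z_i=k_i+O(\sqrt\varepsilon)$. Since $|z^2/(z+\varepsilon)-z|\le\varepsilon$ on $\overline{\Cp}$,
\[
\omega^2Z_i(\omega)=-f_i(-\ii\omega)=d_i\omega^2+2c_3^i+\ii k_i\omega+O\big(\sqrt\varepsilon\,(1+\omega)\big).
\]
The main term has argument $\phi_i^\infty(\omega)$ and modulus at least $c(1+\omega^2)$. Hence $|\phi_i-\phi_i^\infty|\le C\sqrt\varepsilon\le CN^{-1/4}$, uniformly in $i$ and $\omega$.
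\end{proof}

\end{document}
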